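# Testing the adequacy of principal component regression when the eigenvectors are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ruymgaart, Wang and Wei (2013) test whether the slope of a functional regression lies in the span of the first $m$ eigenvectors of the covariance operator, assuming that these eigenvectors are known. We drop that assumption for Gaussian data with bounded signal-to-noise ratio. The number $m$, the slope and the eigenvalues $\lambda_k$ may change with the sample size $n$, provided that $\sum_k\lambda_k^2/(\lambda_k-c)^2=o(n)$, where $c$ is the midpoint of $\lambda_m$ and $\lambda_{m+1}$. We obtain a test of asymptotically exact level that uses no knowledge of the covariance operator. Distance from the hypothesis is measured by the cross-covariance that the first $m$ components leave unexplained. If the remaining eigenvalues have effective dimension $o(n^2)$, the separation rate of the test is optimal at every such null model. If moreover the limit law is normal, its local power can be brought arbitrarily close to the optimum. For polynomially decaying eigenvalues the condition is $m=o(\sqrt n)$. For finitely many spikes above $p$ unit eigenvalues it requires gaps of larger order than $\sqrt{p/n}$. In these two examples the orders cannot be improved.

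*AMS subject classifications:* Primary 62G10, 62H25; secondary 62R10, 60B20.

*Keywords and phrases:* Functional regression, principal components, asymptotic distribution, minimax testing, weak factors.

## 1. Introduction

A standard way of fitting the functional linear model is to regress the response on the first $m$ principal components of the regressor. See Hall and Horowitz [7] and, for recent risk bounds, Hucker and Wahl [9] and Kim et al. [12]. This reduction loses nothing precisely when the slope lies in the span of the first $m$ eigenvectors of the covariance operator. Jolliffe [11] gives examples where it fails, and Silin and Fan [19] study estimators that do not rely on it. Ruymgaart, Wang and Wei [18] construct a test of the hypothesis. They keep the model fixed and take the eigenvectors to be known, as they are for a stationary regressor on the circle. In most applications the eigenvectors are unknown, so the hypothesized subspace must itself be estimated. The present paper determines what this costs.

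The tests of Cardot et al. [5] and the minimax tests of Hilgert et al. [8] concern hypotheses specified in advance. Fan, Lou and Yu [6] test the adequacy of a factor regression, for pervasive factors and against sparse alternatives. Limit theory for empirical eigenspaces is available when the effective rank is small compared with $n$ [13]. The relative perturbation bounds in [17, 9] require, in the notation of (2.2) below, a condition of the type $(\max_kt_k)\sum_kt_k\lesssim n$. We are not aware of a minimax theory for the hypothesis of [18] with unknown eigenvectors.

We consider Gaussian data with bounded signal-to-noise ratio, and require only $\sum_kt_k^2=o(n)$ of the spectrum. Let $v^2$ be the error variance, $\theta_k$ the coefficient of the $k$th standardized score, and
$$
D=\sum_{k>m}\lambda_k\theta_k^2,\qquad
S=\frac1n\Bigg\{\sum_{k>m}\lambda_k^2\Big(v^2+\sum_{j\le m}\frac{\theta_j^2\lambda_k^2}{(\lambda_j-\lambda_k)^2}\Big)^2\Bigg\}^{1/2}.
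$$
The hypothesis is $D=0$. Our test has asymptotically exact level, and it is consistent whenever $D/S\to\infty$. If the eigenvalues after the $m$th have effective dimension $o(n^2)$, no test is consistent at separations $D=o(S)$. In the normal regime the best limiting power at $D=bS$ is $\Phi(b/\sqrt2-z_\alpha)$. The inner sum in $S$ is the price of not knowing the eigenvectors.

The statistic adapts the contour integral estimators of Mestre [14]. Their fluctuations have been studied with dimension proportional to $n$ and separated clusters of eigenvalues [21], a setting that rests on the exact separation theorem of [1]. Here the dimension is arbitrary and the gap may close. Our proof adds the principal components one at a time while a spectral parameter is adjusted. This borrows from the barrier method [3, 20], from subordination [4] and from the method of characteristics [22]. The main device is to add the minor components in increasing order of their variance, and to let the contour move with them. The calibration is a form of subsampling [16], and the lower bound uses random signs as in [10].

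Section 2 contains the model and the notation. The statistic is defined in Section 3. Section 4 describes the effect of adding one component, and Section 5 derives an expansion of the statistic. The test, its optimality and two examples are treated in Section 6.

## 2. The model, the hypothesis, and some notation

Let $\mathbb H$ be a real separable Hilbert space. We observe $n$ independent copies of $(X,\eta)$, where
$$\eta=\langle X,f\rangle+\epsilon .\tag{2.1}$$
The regressor $X$ is centered Gaussian with covariance operator $\Sigma=\sum_k\lambda_k\,p_k\otimes p_k$. The eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ are finite or infinite in number. The error $\epsilon$ is independent of $X$ and Normal$(0,v^2)$, with $v>0$. An unknown mean and intercept can be removed by a Helmert transformation, at the cost of one observation.

Write $\theta_k=\lambda_k^{1/2}\langle f,p_k\rangle$. For a given $m\ge1$ we test
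$$H_0:\quad\theta_k=0\ \text{ for all }k>m .$$
None of $\Sigma$, $f$, $v$ is known, and all of them, as well as $m$, may depend on $n$. Put
$$c=\frac{\lambda_m+\lambda_{m+1}}2,\qquad t_k=\frac{\lambda_k}{|\lambda_k-c|},\qquad V=\frac1n\sum_kt_k^2 .\tag{2.2}$$

**Assumption 2.1.** We have $\lambda_m>\lambda_{m+1}>0$ and $\sum_k\theta_k^2\le Lv^2$ for a fixed $L$, and $V\to0$ as $n\to\infty$.

For $k>m$ define
$$\tau_k^2=v^2+\sum_{j\le m}\frac{\theta_j^2\lambda_k^2}{(\lambda_j-\lambda_k)^2},\qquad a_k=\frac{\lambda_k\tau_k^2}{nS},\qquad\text{and let}\quad\varrho^2=v^{-2}\sum_{k>m}\theta_k^2 .$$
The $a_k$ are nonincreasing and $\sum a_k^2=1$. If $\mathcal P^\perp$ projects onto the orthogonal complement of $p_1,\dots,p_m$, then $D=\|\mathcal P^\perp\Sigma f\|^2$. For fixed $\delta>0$ and bounded $\lambda_{m+1}$, this is equivalent to the quantity $\|\mathcal P^\perp(\delta I+\Sigma)^{-1}\Sigma f\|^2$ used in [18].

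In the proofs we rescale so that $c=v=1$, and take $V$ sufficiently small. Constants in $\lesssim$ depend only on $L$ and on the order of the moment considered. Put $\kappa_k=t_k/\sqrt n$ and, for $k>m$, $g_k=1/(1-\lambda_k)=1+t_k$. Since $nV\ge1$,
$$\sum_k\kappa_k^2=V,\qquad g_k\le2\sqrt{nV},\qquad1\le\tau_k\lesssim g_k,\qquad\frac1n\Big(\sum_{k>m}\lambda_k^2g_k^4\Big)^{1/2}\le2V.\tag{2.8}$$
The Gram matrix $G=(n^{-1}\langle X_i,X_j\rangle)$ and the vector of responses are
$$G=\frac1n\sum_{k\ge1}\lambda_kw_kw_k^T,\qquad Y=w_0+\sum_{k\ge1}\theta_kw_k,$$
where $w_0,w_1,\dots$ are independent standard normal vectors in $\mathbb R^n$.

## 3. The statistic and a normalized resolvent

Let $G$ be any real symmetric $n\times n$ matrix, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$. The rational function $\psi(z)=n/\operatorname{tr}(z-G)^{-1}$ maps the upper half-plane into itself. Hence
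$$\psi(z)=z-\frac{\operatorname{tr}G}n-\sum_l\frac{\pi_l}{z-\nu_l},\qquad\pi_l>0,\tag{3.1}$$
with one pole $\nu_l$ between any two consecutive distinct eigenvalues. The matrix $R(z)=\psi(z)(z-G)^{-1}$ has trace $n$ and is singular only at these poles. Our statistic is
$$T=\frac1nY^TAY,\qquad A=A(G)=\sum_{\nu_l<\hat\lambda_{m+1}}\operatorname*{Res}_{z=\nu_l}\psi'(z)R(z).\tag{3.2}$$
It depends only on the data and on $m$. Note that $\operatorname{tr}A=0$.

Taking imaginary parts in the definition of $\psi$ and in (3.1) gives
$$\phi(z):=\frac1n\|R(z)-I\|_{HS}^2=\frac{\operatorname{Im}\psi(z)}{\operatorname{Im}z}-1=\sum_l\frac{\pi_l}{|z-\nu_l|^2}.\tag{3.3}$$
The first and last expressions also agree for real $z$, and $|\psi'-1|\le\phi$.

Call $\zeta\ne0$ *regular* if $\zeta=\psi(z)$ for some $z$ with $\phi(z)<1$. This $z=z(\zeta)$ is unique, because two solutions would give $\sum_l\pi_l/\{(z_1-\nu_l)(z_2-\nu_l)\}=-1$, contradicting the Cauchy–Schwarz inequality. The regular points form an open set, on which
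$$M(\zeta)=R(z(\zeta))=\zeta\,(z(\zeta)-G)^{-1}$$
is analytic. Write $d(\zeta)=\phi(z(\zeta))$. If $\zeta$ is real then so is $z(\zeta)$, and the *index* of $\zeta$ is the number of eigenvalues above $z(\zeta)$.

Let $\omega=V^{1/4}\le1/24$ and $\frac12\le r<1$. Call $G$ *$r$-good* if the three points $-1,r,1$ are regular with $d\le\omega$, the point $-1$ has index $n$, and $r$ and $1$ have the same index. Let $\Gamma(s)$ be the positively oriented circle with diameter $[-1,s]$, and put $\Omega(r)=\bigcup_{r\le s\le1}\Gamma(s)$.

**Lemma 3.1.** *Let $G$ be $r$-good, and put $h(x)=\min_{\zeta_0\in\{-1,r,1\}}|z(\zeta_0)-x|$.*

(i) *Every $s\in[r,1]$ is regular, has the same index as $1$, and satisfies $d(s)\le\max(d(r),d(1))$.*

(ii) *Every $\zeta\in\Omega(r)$ is regular, with $d(\zeta)\le4\omega$ and $\|M(\zeta)\|\le2/|\operatorname{Im}\zeta|$. Moreover $|z(\zeta)-x|\ge h(x)/2$ for real $x\notin(z(r),z(1))$.*

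(iii) *If the index of $1$ is $m$, then $A=\frac1{2\pi i}\oint_{\Gamma(s)}M(\zeta)\,d\zeta$ for every $s\in[r,1]$.*

*Proof.* The points $z(r)$ and $z(1)$ lie in one gap of the spectrum. There $\operatorname{tr}(z-G)^{-1}$ decreases, and it is positive at both points. So between them $\psi$ is increasing and has no pole, and $\phi$ is convex. This proves (i).

Let $\zeta\in\Gamma(s)$ with $\operatorname{Im}\zeta>0$. For one of $\zeta_0\in\{-1,s\}$, the chord from $\zeta_0$ to $\zeta$ makes an angle of at least $45^\circ$ with the real axis. Put $z_0=z(\zeta_0)$. On the convex cone $\operatorname{Im}z\ge|z-z_0|/2$ we have $|z-x|\ge|z_0-x|/2$ for all real $x$, and therefore $|\psi'-1|\le\phi\le4\omega$. The disc with center $z_0+\zeta-\zeta_0$ and radius $|\zeta-\zeta_0|/5$ lies in this cone, and $z\mapsto z-\psi(z)+\zeta$ is a contraction of it into itself. The fixed point is $z(\zeta)$. Together with (3.3) and conjugation, this proves (ii).

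The curve $z(\Gamma(s))$ runs from $z(s)$ to $z(-1)$ in the upper half-plane and returns in the lower one. Here $z(-1)<\hat\lambda_n$, and $z(s)$ lies between $\hat\lambda_{m+1}$ and the next pole. The substitution $\zeta=\psi(z)$ now gives (iii). □

**Lemma 3.2.** *Let $G$ be $r$-good and $w$ standard normal. Put $\xi(\zeta)=w^TM(\zeta)w/n-1$ and*
$$\chi=1+\frac{\|w\|^2}n+\sup_{\zeta\in\Omega(r)}\Big(\sqrt n\,|\xi(\zeta)|+\frac{\|M(\zeta)w\|^2}n\Big).$$
*Then every moment of $\chi$ is bounded by a constant depending only on its order.*

*Proof.* Let $\gamma_l$ be the coordinates of $w$ in an eigenbasis of $G$, and put $h_l=h(\hat\lambda_l)$. Goodness gives $\sum h_l^{-2}\lesssim n$. The eigenvalues of $M(\zeta)$ are $F(\hat\lambda_l)/h_l$, where $F(x)=\zeta h(x)/(z(\zeta)-x)$.

Outside $(z(r),z(1))$ we have $|F|\le2$. The real and imaginary parts of $F$ are piecewise rational, with bounded degree and a bounded number of pieces. So the sequence $F(\hat\lambda_l)$ has bounded variation, uniformly in $\zeta$. Summation by parts and $\operatorname{tr}M=n$ give
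$$n|\xi(\zeta)|\lesssim\max_J\Big|\sum_{l\le J}h_l^{-1}(\gamma_l^2-1)\Big|,\qquad\|M(\zeta)w\|^2\le4\sum_lh_l^{-2}\gamma_l^2 .$$
Apply the inequalities of Doob and Burkholder. □

## 4. Adding one principal component

In this section a prime refers to $G'=G+\lambda ww^T/n$, where $\lambda>0$. For $x\in\mathbb C^n$ write $[x]=\|x\|+|w^Tx|$.

**Lemma 4.1.** *There is an absolute constant $\delta>0$ with the following property. Let $G$ be $r$-good and $\zeta\in\Omega(r)\setminus\{\lambda\}$. Put $M=M(\zeta)$, $t=\lambda/(\zeta-\lambda)$ and $\kappa=|t|/\sqrt n$, and suppose that $\kappa\chi\le\delta$. Then $\zeta$ is regular for $G'$, and*
$$M'-M=\frac tnM(H+H_1)M,\qquad H=ww^T-\beta I,\qquad\beta=\frac{w^TM^2w}{\operatorname{tr}M^2},\tag{4.1}$$
*where $|x^TH_1\tilde x|\lesssim\kappa\chi^2[x][\tilde x]$ for all $x,\tilde x\in\mathbb C^n$. If $\zeta$ is real, its index increases by one when $0<\zeta<\lambda$, and is unchanged otherwise.*

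*Proof.* We have $\|M\|_{HS}^2\le2n$ and $|\operatorname{tr}M^2|=|n+\operatorname{tr}(M-I)^2|\ge5n/6$. For $|u|\le2|t|\chi/n$ put
$$M_u=M(I+uM)^{-1}=M-uMM_u,\qquad\xi_u=w^TM_uw/n-1 .$$
Then $\|uM\|\lesssim\kappa\chi$ and $|t\xi_u|\lesssim\kappa\chi$. By the Sherman–Morrison formula,
$$\zeta\,(z(\zeta)+u\zeta-G')^{-1}=M_u+\frac tn\,\frac{M_uww^TM_u}{1-t\xi_u}.\tag{4.2}$$
This matrix has trace $n$ if and only if $u=t\beta_u/n$, where
$$\beta_u=\frac{w^TM_u^2w}{(1-t\xi_u)\operatorname{tr}MM_u}=\beta+O(\kappa\chi^2).$$
For small $\delta$ we have $|\beta_u|\le2\chi$. Brouwer's theorem therefore gives a solution $u$, which may be taken real if $\zeta$ is real. The matrix (4.2) is then within $O(\delta\sqrt n)$ of $M$ in Hilbert–Schmidt norm. So $\zeta$ is regular for $G'$, and (4.2) equals $M'$. Thus (4.1) holds with
$$H+H_1=\frac{\tilde w\tilde w^T}{1-t\xi_u}-\beta_u(I+uM)^{-1},\qquad\tilde w=w-uM_uw .$$
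The bound on $H_1$ follows from $\|\tilde w-w\|\lesssim\kappa\chi^{3/2}$.

For real $\zeta$, the shift by $u\zeta$ crosses no eigenvalue of $G$. The rank one term raises the count by zero or one. It multiplies the determinant by $(1-\lambda/\zeta)(1-t\xi_u)$, whose sign decides between the two cases. □

The matrix $H$ has mean zero as a function of $w$. Apply the bound on $H_1$ to the columns $M_{\cdot a}$ of $M$, for which $\sum_a[M_{\cdot a}]^2\lesssim n\chi$. This gives
$$\Big\|\frac tnMHM\Big\|_{HS}\lesssim\sqrt n\,\kappa\chi,\qquad\Big\|\frac tnMH_1M\Big\|_{HS}\lesssim\sqrt n\,\kappa^2\chi^3,\tag{4.3}$$
$$\Big\|\frac tnMHx\Big\|\lesssim\kappa\chi[x],\qquad\Big\|\frac tnMH_1x\Big\|\lesssim\kappa^2\chi^3[x].\tag{4.4}$$
Since $HMw=n(1+\xi)w-\beta Mw$ and $[Mw]\lesssim n\chi$, we also have
$$\|(M'-M)w-tMw\|\lesssim(|t|+|t|^2)\chi^4.\tag{4.5}$$

Suppose for the time being that there are $N<\infty$ eigenvalues. Starting from $G=0$ and $Y=w_0$, we add $\lambda_kw_kw_k^T/n$ to $G$ and $\theta_kw_k$ to $Y$, in the order
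$$k=1,\dots,m,\ N,N-1,\dots,m+1 .$$
Put $r_k=\frac12$ for $k\le m$ and $r_k=(1+\lambda_k)/2$ for $k>m$. Write $\Gamma_k=\Gamma(r_k)$, $\Omega_k=\Omega(r_k)$ and $t_k(\zeta)=\lambda_k/(\zeta-\lambda_k)$. The sets $\Omega_k$ decrease from step to step, and $|t_k(\zeta)|\le2t_k$ on $\Omega_k$.

Step $k$ is *successful* if all earlier steps were, if $2\kappa_k\chi\le\delta$ for the current $G$ with $w=w_k$ and $r=r_k$, and if the new matrix is $r_k$-good. The zero matrix is $\frac12$-good. By Lemma 3.1(i), an $r$-good matrix remains good when $r$ increases. By Lemma 4.1, the point $1$ has index $m$ after $m$ or more successful steps.

**Lemma 4.2.** *All steps are successful with probability $1-O(V^{1/2})$.*

*Proof.* By Lemma 3.2, the condition on $\chi$ fails at some step with probability $O(V)$. Otherwise Lemma 4.1 preserves regularity and the required indices, and only the bound $d\le\omega$ can fail.

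By (4.3), step $k$ changes $d$ at each of the points $-1,r_k,1$ by a conditionally centered term $O(\kappa_k\chi)$ and a remainder $O(\kappa_k^2\chi^3)$. Stop these three sequences of increments after the first failure. By the inequalities of Doob and Markov, all their partial sums are at most $\omega/3$ in absolute value, except with probability $O(V/\omega^2)$. Then $d(\pm1)\le\omega/3$ throughout.

When $r$ moves to the right, the new $d(r)$ is at most the larger of the old $d(r)$ and $d(1)$. So $d(r)$ never exceeds $\omega/3$ plus a sum of consecutive increments, and is at most $\omega$. □

From now on $\|\cdot\|_q$ denotes the $L^q$ norm, for a fixed $q\ge2$, restricted to the event that the steps taken so far were successful. For vectors and matrices it is applied to the Euclidean or Hilbert–Schmidt norm. We write an increment as $\mathsf m(a)+\mathsf r(b)$ if, when the step is successful, it is the sum of two terms:

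- a term with $L^q$ norm $\lesssim a$ that has mean zero given the past and vanishes after an earlier failure;
- a term with $L^q$ norm $\lesssim b$.

By Burkholder's inequality in Hilbert space, a sum of such increments satisfies
$$\Big\|\sum_l\{\mathsf m(a_l)+\mathsf r(b_l)\}\Big\|_q\lesssim\Big(\sum_la_l^2\Big)^{1/2}+\sum_lb_l .\tag{4.6}$$

## 5. An expansion of the statistic

For the current $G$ and $Y$ put
$$y(\zeta)=M(\zeta)Y,\qquad y^0(\zeta)=w_0+\sum_{j\le m}\theta_j(1+t_j(\zeta))w_j .$$
During the first $m$ steps the sum includes only the terms added so far. For $k>m$ let $\mathbb D_k$ be the closed disc bounded by $\Gamma_k$, and put
$$\bar\tau_k=\tau_k+g_k\sqrt D,\qquad E_k=\sqrt\omega\,\tau_k+\varrho+g_k\sqrt D\lesssim\bar\tau_k .$$

**Lemma 5.1.** *Let $k>m$, let step $l$ precede step $k$, and let $\zeta\in\Omega_l\cap\mathbb D_k$. Before and after step $l$,*
$$\|y(\zeta)-y^0(\zeta)\|_q\lesssim\sqrt n\,E_k,\qquad\|y(\zeta)\|_q\lesssim\sqrt n\,\bar\tau_k .$$

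*Proof.* Let $\sqrt n\,\mu$ be the largest value of $\|y(\zeta)\|_q$ up to the end of step $l$. At a step $j$ up to that point, $y'-y=(M'-M)Y+\theta_jM'w_j$. By (4.4) and (4.5),
$$\frac{y'-y}{\sqrt n}=\mathsf m(e_j)+\mathsf r(\kappa_je_j),\qquad e_j=\frac{|t_j(\zeta)|}{\sqrt n}\,\mu+b_j,\qquad b_j=|\theta_j|(1+|t_j(\zeta)|).\tag{5.1}$$
The part of the centered term that carries $b_j$ is $\theta_j(1+t_j(\zeta))Mw_j/\sqrt n$. For $j\le m$, subtracting the increment of $y^0$ replaces $M$ by $M-I$, and so replaces $b_j$ by $\sqrt\omega\,b_j$ in this term.

For $j\le m$ and $\zeta\in\mathbb D_k$ we have $|\zeta-\lambda_j|\ge(\lambda_j-\lambda_k)/2$. Hence $\sum_{j\le m}b_j^2\lesssim\tau_k^2$ and $\|y^0\|_q\lesssim\sqrt n\,\tau_k$. For the other steps $\lambda_j\le\lambda_k$, so $t_j^2\le\lambda_jg_k^2$ and
$$\sum b_j^2\lesssim\sum\theta_j^2g_j^2\lesssim\varrho^2+g_k^2D.\tag{5.2}$$
Now (4.6) gives $\|y-y^0\|_q\lesssim\sqrt n(\sqrt V\mu+E_k)$ throughout. Thus $\mu\lesssim\bar\tau_k+\sqrt V\mu$, and both claims follow. □

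If $0\le\lambda\le1$ and $|\lambda-s|\ge a>0$, then $3|\zeta-\lambda|\ge a+|\zeta-s|$ on $\Gamma(s)$. Consequently
$$\oint_{\Gamma(s)}\frac{|d\zeta|}{|\zeta-\lambda|}\le\oint_{\Gamma(s)}\frac{|d\zeta|}{|\zeta-\lambda|\,|\operatorname{Im}\zeta|^{1/2}}\lesssim a^{-1/2},\qquad\oint_{\Gamma(s)}\frac{|d\zeta|}{|\zeta-\lambda|^2}\lesssim a^{-1}.\tag{5.3}$$
Integrating the bound of Lemma 5.1 directly would lose an unbounded factor when the gap closes. The order of the steps allows us to avoid this. Put $x_k=y^0(\lambda_k)$, which is Normal$(0,\tau_k^2I)$.

**Lemma 5.2.** *Just before step $k>m$,*
$$\Big\|\frac1{2\pi i}\oint_{\Gamma_k}t_k(\zeta)\,y\,d\zeta-\lambda_kx_k\Big\|_q\lesssim\lambda_k\sqrt n\,E_k,\qquad
\Big\|\frac1{2\pi i}\oint_{\Gamma_k}t_k(\zeta)\,yy^Td\zeta-\lambda_kx_kx_k^T\Big\|_q\lesssim\lambda_kn\bar\tau_kE_k .$$

*Proof.* With $y^0$ in place of $y$, both differences vanish by Cauchy's formula.

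Let $l>m$ precede $k$, and let $F$ be analytic near $\Omega_l$. If $g_k\ge4g_l$, then $\lambda_k-r_l\ge1/(4g_l)$. In that case we move the contour from $\Gamma_k$ to $\Gamma_l$ and collect the residue at $\lambda_k$. Otherwise we keep $\Gamma_k$. In either case
$$\frac1{2\pi i}\oint_{\Gamma_k}t_k(\zeta)F(\zeta)\,d\zeta=\lambda_k\int F\,d\mu_l$$
for a nonrandom complex measure $\mu_l$ on $\Omega_l\cap\mathbb D_k$. Both $\lambda_k$ and $\lambda_l$ are at distance $\gtrsim1/g_l$ from the circle used. So (5.3) gives
$$\int d|\mu_l|\lesssim\sqrt{g_l},\qquad\int|t_l(\zeta)|\,d|\mu_l|\lesssim t_l .\tag{5.4}$$
The same construction with $r_l=\frac12$ and $g_l=1$ applies to the state after step $m$. By Lemma 5.1, that state contributes errors of the stated sizes.

For each later step $l$, take $F$ to be the increment of $y$. Put $\bar e_l=\kappa_l\bar\tau_k+|\theta_l|g_l$. By Lemma 5.1 and (5.4), the bound $e_l$ in (5.1) and its integral against $|\mu_l|$ are both $\lesssim\bar e_l$. Hence
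$$\int(y'-y)\,d\mu_l=\sqrt n\,\{\mathsf m(\bar e_l)+\mathsf r(\kappa_l\bar e_l)\}.$$
In the same way, by Hölder's inequality,
$$\int(y'y'^T-yy^T)\,d\mu_l=n\,\{\mathsf m(\bar\tau_k\bar e_l)+\mathsf r(\bar\tau_k\kappa_l\bar e_l+\bar e_l^2)\}.$$
By (5.2), $\sum_l\bar e_l^2\lesssim E_k^2$. Apply (4.6). □

**Theorem 5.1.** *Under Assumption 2.1 there are independent Normal$(0,1)$ variables $U_k$, $k>m$, such that*
$$T=\sum_{k>m}\lambda_k\Big\{\Big(\theta_k+\frac{\tau_kU_k}{\sqrt n}\Big)^2-\frac{\tau_k^2}n\Big\}+o_P(S+D)+O_P\big(\varrho S+\varrho\sqrt{SD}\big).\tag{5.5}$$

*Proof.* First let $N<\infty$. Put $\bar S=n^{-1}(\sum\lambda_k^2\bar\tau_k^4)^{1/2}$. By (2.8), $\bar S\lesssim S+VD$. We call an error *negligible* if its $L^2$ norm on the event of Lemma 4.2 is
$$\lesssim V^{1/8}(S+D)+\varrho\big(S+\sqrt{SD}\big).\tag{5.6}$$

After step $m$ there is no pole below $\hat\lambda_{m+1}=0$, so $T=0$. Consider a step $k>m$, and write $w=w_k$ and $\theta=\theta_k$. By Lemmas 3.1(iii) and 4.1,
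$$T'-T=\frac1{2\pi i\,n^2}\oint_{\Gamma_k}t_k(\zeta)\,\hat y^T(H+H_1)\hat y\,d\zeta+\frac{2\theta\,w^TAY+\theta^2w^TAw}n,\tag{5.7}$$
where $\hat y=y+\theta Mw$. Since $w^T\hat y=w^Ty+n\theta(1+\xi)$, we have
$$\hat y^TH\hat y=\{(w^Ty+n\theta)^2-y^Ty\}-(\beta-1)y^Ty+\mathcal E,\qquad\|\mathcal E\|_q\lesssim n|\theta|\bar\tau_k+n^{3/2}\theta^2 .$$
We treat the five resulting terms in turn.

*The term $H_1$.* The $L^q$ norm of $[\hat y]$ is $\lesssim\sqrt n\,\bar\tau_k+n|\theta|$. By (5.3) the contribution is $\mathsf r(\kappa_k\lambda_k(\bar\tau_k^2/n+\theta_k^2))$. The sum over $k$ is $\lesssim\sqrt V(\bar S+D)$.

*The term $\mathcal E$.* Its contribution is $\mathsf r(\lambda_kg_k(|\theta_k|\bar\tau_k/n+\theta_k^2/\sqrt n))$. Write $g_k=1+\sqrt n\,\kappa_k$ and use $|\theta_k|\bar\tau_k/\sqrt n\le\theta_k^2+\bar\tau_k^2/n$. The sum is then $\lesssim\varrho\bar S+\sqrt V(\bar S+D)$.

*The term $\beta-1$.* Given the past, $\beta-1$ is centered. By Lemma 3.1(ii), its standard deviation is
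$$\lesssim\|M^2\|_{HS}/n\lesssim\|M\|/\sqrt n\lesssim n^{-1/4}|\operatorname{Im}\zeta|^{-1/2}.$$
By (5.3) and (2.8) the contribution is $\mathsf m(V^{1/4}\lambda_k\bar\tau_k^2/n)$. The sum is $\lesssim V^{1/4}\bar S$.

*The last term of (5.7).* It is centered because $\operatorname{tr}A=0$. Integrate (4.3)–(4.5) over $\Gamma_l$. At an earlier step $l>m$ this gives
$$A'-A=\mathsf m(\lambda_l\sqrt{g_l})+\mathsf r(\lambda_l\kappa_l),$$
$$A'Y'-AY=\mathsf m\big(\lambda_l\sqrt{g_l}\,(\bar\tau_l+\sqrt n\,|\theta_l|)+|\theta_l|\,\|A\|_q\big)+\mathsf r\big(\lambda_l\kappa_l\bar\tau_l+|\theta_l|\lambda_l(1+t_l)\big).$$
Put $Z^2=\sum_{l>m}\lambda_l^2\bar\tau_l^2$. Then $Z\le n\bar S$ and $Z^2\le\sqrt{nV}\,n\bar S$. Since $\lambda_l\le\lambda_k$ at the earlier steps, (4.6) shows that before step $k$
$$\|A\|_q+\|AY\|_q\lesssim\sqrt{g_k}\,\big(Z+\sqrt{n\lambda_kD}\big).$$
Also $\sum\theta_k^2g_k\le\varrho^2+g_{m+1}D$. So the sum of the last terms has squared $L^2$ norm
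$$\lesssim n^{-2}\sum_k\theta_k^2g_k(Z^2+n\lambda_kD)\lesssim\varrho^2\bar S^2+V(\bar SD+D^2).$$

*The term in braces.* By Lemma 5.2 its contribution is
$$\frac{\lambda_k}{n^2}\big\{(w_k^Tx_k+n\theta_k)^2-\|x_k\|^2\big\}+\mathsf m\Big(\frac{\lambda_k\bar\tau_kE_k}n+\frac{\lambda_k|\theta_k|E_k}{\sqrt n}\Big).\tag{5.8}$$
We have $E_k\le(\sqrt\omega+\varrho)\bar\tau_k+g_k\sqrt D$. By (2.8), the centered terms therefore sum to
$$\lesssim(\sqrt\omega+\varrho)\big(\bar S+\sqrt{\bar SD}\big)+\sqrt V(\bar S+D).$$

All these errors are negligible. Put $U_k=w_k^Tx_k/\|x_k\|$. Given $w_0,\dots,w_m$, the $U_k$ are independent and standard normal. The first term of (5.8) is the $k$th term of (5.5), with $\|x_k\|/\sqrt n$ in place of $\tau_k$. These two quantities differ by $O(\tau_k/\sqrt n)$ in $L^4$. The replacement therefore causes a conditionally centered error of order $n^{-1/2}(S+\sqrt{SD})$, which is negligible.

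The bound (5.6) and Lemma 4.2 are uniform in $N$. For an infinite spectrum, delete the components $k>N$ from $X$ and $\eta$, which does not increase $V$, $S$, $D$ or $\varrho$. Let $N\to\infty$ with $n$ fixed. Almost surely the limiting Gram matrix has simple eigenvalues, and $T$ is continuous there. The sum in (5.5) converges in $L^2$, so the result carries over. □

## 6. Testing the hypothesis

### 6.1. The null distribution and the level

Let $0<\alpha<1$, and fix an integer $B\ge2$ such that $\alpha(B+1)$ is an integer. Split the sample into $B$ blocks of size $n_1=\dots=n_B=\lfloor n/B^2\rfloor$ and a main block of size $n_0=n-Bn_1$. Let $T^{(i)}$ be the statistic (3.2) computed from block $i$. *Reject $H_0$ if $n_0T^{(0)}$ is among the $\alpha(B+1)$ largest of the numbers $n_iT^{(i)}$, $0\le i\le B$.*

**Theorem 6.1.** *Under Assumption 2.1 and $H_0$,*
$$T/S=Q+o_P(1),\qquad Q=\sum_{k>m}a_k(U_k^2-1),$$
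*and the probability of rejection tends to $\alpha$.*

*Proof.* The first claim is (5.5) with $D=\varrho=0$. Every block satisfies Assumption 2.1, and neither $nS$ nor the $a_k$ depend on the sample size. Any subsequence has a further subsequence along which each $a_{m+j}$ has a limit $a_j^*$. Along it, $Q$ converges in law to
$$\sum_ja_j^*(U_j^2-1)+\Big(2-2\sum_ja_j^{*2}\Big)^{1/2}U_0,$$
whose distribution is continuous. The variables $n_iT^{(i)}/(nS)$ converge to independent copies of this limit. Their ranks are therefore asymptotically uniform. □

**Remark 6.1.** In Theorem 6.4 of [18] every term carries the variance factor $v^2+\sum_{j\le m}\theta_j^2$. In $\tau_k^2$ each $\theta_j^2$ is multiplied by $\lambda_k^2/(\lambda_j-\lambda_k)^2$. This factor comes from the divided differences in formula (5.3) of [18], which drop out when the eigenvectors are known.

### 6.2. Power under alternatives

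Let $\Phi$ be the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 6.2.** *Let Assumption 2.1 hold.*

(i) *If $D/S\to\infty$, then $T/D\to1$ in probability and the power tends to one.*

(ii) *If $D/S\to b<\infty$, $\varrho\to0$ and $a_{m+1}\to0$, then $T/S$ converges in law to Normal$(b,2)$. The power has a limit, and this limit tends to $\Phi(b/\sqrt2-z_\alpha)$ as $B\to\infty$.*

*Proof.* The sum in (5.5) equals
$$D+SQ+2n^{-1/2}\sum_{k>m}\lambda_k\theta_k\tau_kU_k,$$
and the last term has variance at most $4a_{m+1}SD$. Since $\varrho$ is bounded, in case (i) we get $T^{(i)}/D\to1$ for every block. As $n_0\ge2n_1$, the test rejects with probability tending to one.

In case (ii), $Q$ is asymptotically Normal$(0,2)$. The limit of $n_iT^{(i)}/(nS)$ is Normal$(b(1-1/B),2)$ for $i=0$ and Normal$(b/B^2,2)$ otherwise. As $B\to\infty$, the empirical upper $\alpha$-quantile of $B$ variables of the latter kind tends to $\sqrt2z_\alpha$. □

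### 6.3. Optimality

In this subsection a prime refers to an alternative model. The tests may depend on the null model, so the bound holds even if that model is known in advance.

**Theorem 6.3.** *Consider null models that satisfy Assumption 2.1 and*
$$\Big(\sum_{k>m}\lambda_k\Big)^2\Big/\sum_{k>m}\lambda_k^2=o(n^2).\tag{6.1}$$
*Let $b>0$, and take any tests whose rejection probabilities under these models tend to $\alpha$. There are alternatives satisfying Assumption 2.1, with $L+1$ in place of $L$, for which*
$$D'/S'\to b,\qquad S'/S\to1,\qquad\varrho'\to0,\qquad a'_{m+1}-a_{m+1}\to0,$$
*and against which the power is at most $\alpha+(e^{b^2/2}-1)^{1/2}+o(1)$. If $a_{m+1}\to0$, the power is also at most $\Phi(b/\sqrt2-z_\alpha)+o(1)$.*

*Proof. Construction.* Choose $N$ so that $\sum_{m<k\le N}a_k^2\to1$. Put $u_k=0$ for $k>N$, and otherwise
$$u_k=\Big(\frac{ba_k}n\Big)^{1/2}\frac1{\tau_k}\Big(1,\frac{\theta_1\lambda_k}{\lambda_k-\lambda_1},\dots,\frac{\theta_m\lambda_k}{\lambda_k-\lambda_m}\Big)^T,\qquad\|u_k\|^2=\frac{ba_k}n .$$
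At most $nV$ indices have $t_k>1$. For the others, $a_k\lesssim\lambda_k/(\sum_{l>m}\lambda_l^2)^{1/2}$. Hence (6.1) and the Cauchy–Schwarz inequality give
$$\sum_k\|u_k\|^2\to0,\qquad t_m\sum_k\|u_k\|^2t_k\le bV\to0.\tag{6.2}$$
Note that $g_k\le t_m$ for all $k>m$.

Write $X=\sum_{k\ge1}\lambda_k^{1/2}\gamma_kp_k$ and $\eta=\gamma_0+\sum_{j\le m}\theta_j\gamma_j$. Under the null model the $\gamma_k$ are independent standard normal variables. For signs $s=(s_k)$, let $P_s$ be the Gaussian law under which $(\gamma_0,\dots,\gamma_m)$ has covariance $s_ku_k$ with $\gamma_k$, for $k>m$, and all other covariances are unchanged. This is a model of the form (2.1). Different signs give models related by reflections of $\mathbb H$, so we may compute the parameters with all $s_k=1$.

*The eigenvalues.* Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $\Lambda_1=\operatorname{diag}(\lambda_k)_{k>m}$. Let $\bar u_k$ consist of the last $m$ coordinates of $u_k$. Then $\Sigma'$ has diagonal blocks $\Lambda$ and $\Lambda_1$, and an off-diagonal block $E$ with rows $\lambda_k^{1/2}\bar u_k^T\Lambda^{1/2}$.

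By interlacing, $\lambda'_j\ge\lambda_j$ for $j\le m$ and $\lambda'_k\le\lambda_k$ for $k>m$. Hence $V'\le4V$. By (6.2), $\Sigma'\ge(1-o(1))\Sigma$ and
$$\Sigma'\ge I\oplus\big(\Lambda_1-E(\Lambda-I)^{-1}E^T\big)\ge I\oplus\big(\Lambda_1-o(1)(I-\Lambda_1)\big).$$
So, uniformly in $k>m$,
$$\lambda'_k/\lambda_k\to1,\qquad(1-\lambda'_k)/(1-\lambda_k)\to1.\tag{6.3}$$

*The eigenspace.* Put $J_k=I-\lambda_k\Lambda^{-1}$, so that $\|J_k^{-1}\|\le g_k$. By (6.2) and Brouwer's theorem, the equation
$$K=\sum_{k>m}\lambda_k\bar u_k\bar u_k^T(J_k+K)^{-1}\Lambda^{-1}$$
has a solution with $\|K\|\le2\sum\|u_k\|^2t_k=o(1/t_m)$. For $x\in\mathbb R^m$ define
$$Zx=\Big(\Lambda^{1/2}x,\ \big(\lambda_k^{1/2}\bar u_k^T(J_k+K)^{-1}x\big)_{k>m}\Big).$$
Direct multiplication gives $\Sigma'Z=Z(I+K)\Lambda$. The matrix $(I+K)\Lambda$ has no eigenvalue in $[0,1]$, because $\|K\|t_m<1$. So the range of $Z$ is the span of the first $m$ eigenvectors of $\Sigma'$. By (6.2) the lower block of $Z$ has norm $o(1)$. It follows that
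$$\|\Sigma'^{-1/2}Zx\|^2=x^TZ^TZ\Lambda^{-1}(I+K)^{-1}x=(1+o(1))\|x\|^2.\tag{6.4}$$

Put $\theta=(\theta_1,\dots,\theta_m)^T$. The cross-covariance of $X$ and $\eta$ is $\Sigma'f'=Z\theta+h$, where $h_j=0$ for $j\le m$. For $k>m$ we have $(J_k+K)^{-1}\theta=J_k^{-1}\theta+o(\tau_k)$, and the choice of $u_k$ gives
$$h_k=\lambda_k^{1/2}\tau_k\|u_k\|(1+o(1))$$
uniformly. Thus $\|h\|^2=(b+o(1))S$. The projection of $h$ onto the range of $Z$ is $Zx_1$, with $\|x_1\|\le\|Zx_1\|=o(\|h\|)$. Therefore $D'=(b+o(1))S$.

The variance of $\eta$ is unchanged, and $v'\to1$. Since $S\lesssim V$, (6.4) gives $\sum_{j\le m}\theta_j'^2=\|\theta\|^2+o(1)$. Hence $\varrho'\to0$. By (6.3) and (6.4),
$$\tau_k'^2=v'^2+(1+o(1))\big\|\lambda_k\Lambda^{-1}(J_k+K)^{-1}(\theta+x_1)\big\|^2 ,$$
so that $\tau'_k=(1+o(1))\tau_k+O(g_k\sqrt S)$. With (2.8), this shows that $S'/S\to1$ and $\sum(a'_k-a_k)^2\to0$.

*The likelihood ratio.* Let $\ell$ be the likelihood ratio of the uniform mixture of the $P_s^{\otimes n}$ with respect to the null model. Let $W_0$ be the matrix with columns $w_0,\dots,w_m$, and put
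$$\ell^*=\prod_{k>m}\cosh(w_k^TW_0u_k)\exp(-\|W_0u_k\|^2/2).$$
For independent uniform signs $s_k$ put $W=\sum s_ku_ku_k^T$, so that $\|W\|=o(1)$. Gaussian integration under the null model gives
$$\mathbb E\ell^2=\mathbb E\ell\ell^*=\mathbb E\det(I-W)^{-n},\qquad\mathbb E\ell^{*2}=\mathbb E\det(I-2W)^{-n/2}.$$
The logarithms of both integrands are within $2n\|W\|_{HS}^2$ of $n\operatorname{tr}W$. Khintchine's inequality gives $\mathbb E\|W\|_{HS}^{2j}\le(2jb^2/n^2)^j$, and hence $\mathbb E\exp(4n\|W\|_{HS}^2)\to1$. Also $\mathbb Ee^{2n\operatorname{tr}W}\le e^{2b^2}$. So both expectations equal
$$\prod_{m<k\le N}\cosh(ba_k)+o(1)\le e^{b^2/2}+o(1).$$
This proves the first bound for the average power, and shows that $\mathbb E(\ell-\ell^*)^2\to0$.

Now let $a_{m+1}\to0$, and put $\mu_k=\|W_0u_k\|$. Then $\sum(\mu_k^2-ba_k)^2\to0$ in probability. Given $W_0$, the variables $w_k^TW_0u_k/\mu_k$ are independent and standard normal. Expanding $\log\cosh$ to fourth order shows that $\log\ell^*$, and hence $\log\ell$, converges in law to Normal$(-b^2/4,b^2/2)$. The Neyman–Pearson lemma gives the second bound for the average power. Finally, the power under some $P_s$ is at most the average power. □

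**Remark 6.2.** If the eigenvectors are known, the $U$-statistic with kernel $\eta_i\eta_j\langle\mathcal P^\perp X_i,\mathcal P^\perp X_j\rangle$ is unbiased for $D$. Its variance is $O(S_0^2+S_0D+D^2/n)$, where $S_0=v^2(\sum_{k>m}\lambda_k^2)^{1/2}/n$. So $D/S_0\to\infty$ is then enough for consistent testing, and $S/S_0$ measures the cost of unknown eigenvectors.

### 6.4. Two examples and the role of the condition

**Example 6.1.** Let $\lambda_k=k^{-\gamma}$ with fixed $\gamma>1$. Then $V\asymp m^2/n$, so the theory applies when $m=o(\sqrt n)$, and (6.1) holds. If $\theta_j=0$ for $m/2<j\le m$, then $S\asymp S_0\asymp v^2\lambda_m\sqrt m/n$. If $|\theta_m|\asymp v$, then $S\asymp v^2\lambda_mm^2/n$, which is larger by a factor of order $m^{3/2}$.

**Example 6.2.** Let $\lambda_1\ge\dots\ge\lambda_m=1+\Delta$ be followed by $p\ge m$ eigenvalues equal to one. Then $D$ is the prediction variance lost by discarding the last $p$ components, and
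$$V\asymp\frac p{n\Delta^2}+\frac mn,\qquad S=\frac{\sqrt p}n\Big(v^2+\sum_{j\le m}\frac{\theta_j^2}{(\lambda_j-1)^2}\Big).$$
The theory applies when $m=o(n)$ and $\Delta/\sqrt{p/n}\to\infty$. Here $\sqrt{p/n}$ is the order of the threshold in [2]. Condition (6.1) is $p=o(n^2)$, and the limit is normal when $p\to\infty$. If $\Delta\to\infty$, then $S/S_0\to1$. This includes the range $\sqrt{p/n}\ll\Delta\ll p/n$, in which the effective rank $\operatorname{tr}\Sigma/\lambda_m$ is much larger than $n$.

On the other side of these thresholds, even the grossest violation of $H_0$ can escape detection. The second case below is a second moment calculation of the kind used for spike detection [15].

**Theorem 6.4.** *Consider Example 6.1 with $m^2/n\to\infty$, or Example 6.2 with $p/(n\Delta^2)\to\infty$ and $\lambda_j\ge1+2\Delta$ for $j<m$. Take the null model with $f=v\lambda_m^{-1/2}p_m$, and any tests of asymptotic level $\alpha$ at this model. There are alternatives with the same $f$ and $v$, and with $V$ of the same order, in which $f$ is orthogonal to the first $m$ eigenvectors and the power is at most $\alpha+o(1)$.*

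*Proof.* The conditional law of $\eta$ given $X$ will not be changed. In the first case, exchange the eigenvalues attached to $p_m$ and $p_{m+1}$. The Kullback–Leibler divergence between the two samples is $O(n/m^2)$.

In the second case, add $2\Delta\,u\otimes u$ to $\Sigma$, where $u$ has independent coordinates $\pm p^{-1/2}$ in the last $p$ directions. Then $p_m$ becomes the $(m+1)$th eigenvector, and the $m$th gap is again $\Delta$. The data in the last $p$ directions are shifted by $\sqrt{2\Delta}\,wu^T$, with $w$ standard normal in $\mathbb R^n$. Restrict the mixture to $\|w\|^2\le2n$, which removes mass $o(1)$. With $(\tilde w,\tilde u)$ an independent copy of $(w,u)$, the second moment of the likelihood ratio is at most
$$\mathbb E\Big[e^{2\Delta\langle w,\tilde w\rangle\langle u,\tilde u\rangle};\ \|w\|^2\le2n\Big]\le(1-8n\Delta^2/p)^{-1/2}\to1 .$$
In both cases the total variation distance tends to zero. □

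**Remark 6.3.** The need for a condition like $V\to0$ is shown only in these two examples, and the boundary case $V\asymp1$ is not treated. The test does not check the condition from the data. Optimality is proved for the distance $D$, for Gaussian data with bounded signal-to-noise ratio.
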